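# Error bounds, degeneracy, and the R-linear convergence of the affine-scaling CBB method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the affine-scaling cyclic Barzilai–Borwein (CBB) method of Hager, Mair, and Zhang for box-constrained optimization. Its local R-linear convergence is known at nondegenerate minimizers satisfying the second-order sufficient condition. For an objective with locally Lipschitz gradient and a nonmonotone line search of bounded memory, we prove that a uniform R-linear estimate holds near a local minimizer if and only if a local error bound holds there. The minimizer may be degenerate and nonisolated. With this line search, the iterates converge R-linearly for every quadratic objective with a compact level set, and for positron emission tomography with a nonnegative convex quadratic penalty. For unit steps and a twice continuously differentiable objective, the same equivalence holds at nondegenerate minimizers. In that result nondegeneracy cannot be removed: for every cycle length, we construct a strictly convex quadratic in two variables on which the unit step iterates diverge from an open set of starting points accumulating at the minimizer.

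**Keywords** Affine-scaling · Cyclic Barzilai–Borwein methods · Degeneracy · Error bounds · Nonmonotone line search · Linear convergence

**Mathematics Subject Classification** 90C06 · 90C26 · 65K05

## 1 Introduction

This paper concerns the speed with which an interior point method solves

$$\min\{f(x):x\in\mathcal B\},\qquad \mathcal B=\{x\in\mathbb R^n: l\le x\le u\},\tag{1.1}$$

where $l<u$ and infinite bounds are allowed. The method is the algorithm AS_CBB of Hager, Mair, and Zhang [11]. From an interior point $x_1$ it computes

$$x_{k+1}=x_k+s_kd_k,\qquad d_{ki}=-\frac{g_{ki}}{\lambda_k+|g_{ki}|/X_{ki}}.\tag{1.2}$$

Here $g_k=\nabla f(x_k)$, while $X_{ki}=u_i-x_{ki}$ if $g_{ki}\le0$ and $X_{ki}=x_{ki}-l_i$ otherwise, with $1/\infty=0$. The scalar $\lambda_k\ge\lambda_0>0$ is a Barzilai–Borwein (BB) quotient [2] that is refreshed every $m$ iterations. The stepsize $s_k$ either equals 1 or comes from a line search.

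The main result of [11], Theorem 7.1 there, treats unit steps near a local minimizer $x^*$. It assumes that $f$ is twice continuously differentiable and that $x^*$ is *nondegenerate*, meaning that the gradient is nonzero in every component at a bound. It also assumes that the Hessian in the remaining components is at least $\alpha I$, with $\alpha>0$ and $\lambda_0\le\alpha/4$. The conclusion is that, for starting points near $x^*$,

$$\|x_k-x^*\|\le\beta\gamma^k\|x_1-x^*\|,\qquad\gamma<1.\tag{1.3}$$

These hypotheses can fail in the application for which the method was designed. In positron emission tomography (PET) one minimizes

$$f(x)=\sum_j\big([Ax]_j-b_j\log[Ax]_j\big)+P(x),\qquad x\ge0,\tag{1.4}$$

where $b\ge0$, $P$ is a penalty, and $A\ge0$ has unit column sums and positive row sums. If $P=0$ and $b=Ax^\dagger>0$ for an image $x^\dagger\ge 0$, then $\nabla f(x^\dagger)=0$, so every zero pixel is a degenerate constraint. If $A$ has a nontrivial null space, the minimizers need not be isolated.

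Later work on the method retains nondegeneracy in its linear rates. Gonzalez-Lima, Hager, and Zhang [9] add a linear equality constraint. They prove R-linear convergence with a line search under strong convexity, uniqueness of the multiplier, and nondegeneracy. Hager and Zhang [12] extend this result and (1.3) to polyhedral constraints. Without nondegeneracy and second-order conditions, they obtain a sublinear rate for quadratic objectives. For unconstrained problems, local R-linear convergence of CBB is due to Dai et al. [4]. Yang and Yuan [20] recently found the sharp local factor when $m=1$ and the Hessian is positive definite.

For projection methods, Luo and Tseng [14–16] showed that an error bound can replace nondegeneracy and strong convexity, and our line search analysis follows their scheme. Rates for the nonmonotone line search of Grippo, Lampariello, and Lucidi [10] are also known under the Kurdyka–Łojasiewicz property [17]. That theory bounds a subgradient by the length of the step. At an interior iterate the only subgradient is $g_k$, which need not tend to zero, so a different link between steps and stationarity is needed.

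Section 2 specifies the stepsizes and the error bound. Section 3 supplies the link, by showing that $d_k$ and the projected gradient step have lengths within a factor of 2 on every box. Section 4 treats global convergence, allowing $f$ to be infinite on the boundary. Section 5 contains the main result, Theorem 5.4: with a line search of bounded memory, the error bound is necessary and sufficient for an estimate of the form (1.3), whether or not the minimizer is degenerate or isolated. Section 6 proves the same equivalence for unit steps at nondegenerate minimizers of twice continuously differentiable functions, for every $\lambda_0>0$. This contains [11, Theorem 7.1]. Section 7 shows that the unit step result is false without nondegeneracy, for every $m$. Section 8 extends the line search results to the polyhedral setting of [9, 12].

**Notation** The norm is Euclidean, $t^+=\max\{0,t\}$, $g=\nabla f$, and $\Pi$ is the projection onto the feasible set. We set

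$$r(x)=\|\Pi(x-g(x))-x\|,\qquad r_k=r(x_k).$$

The KKT points are the zeros of $r$. Given $x^*$, we write $f^*=f(x^*)$ and $\mathcal N_\rho=\{x\in\mathcal B:\|x-x^*\|\le\rho\}$.

## 2 Stepsizes and the error bound

Throughout, $f:\mathcal B\to\mathbb R\cup\{\infty\}$, and $\mathcal D=\{x\in\mathcal B:f(x)<\infty\}$ is open relative to $\mathcal B$ and contains the interior of $\mathcal B$. On $\mathcal D$, $f$ is the restriction of a function with locally Lipschitz gradient on an open set. The PET objective with a quadratic penalty has these properties.

Fix $m\ge1$, $\lambda_0>0$, and $\lambda_1\ge\lambda_0$. For $k\ge2$, we take

$$\lambda_k=\max\left\{\lambda_0,\ \frac{(x_k-x_{k-1})^{\mathsf T}(g_k-g_{k-1})}{\|x_k-x_{k-1}\|^2}\right\}\tag{2.1}$$

if $m$ divides $k-1$, and $\lambda_k=\lambda_{k-1}$ otherwise. If $d_k=0$, the sequence is continued as a constant.

Fix $\delta,\eta\in(0,1)$ and an integer $W\ge1$, and let

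$$F_k=\max\{f(x_j): j\ge1,\ k-W<j\le k\}.$$

By *the line search* we mean the following rule. Choose any $f_k^R\in[f(x_k),F_k]$, and let $s_k$ be the largest $s\in\{1,\eta,\eta^2,\dots\}$ such that

$$f(x_k+sd_k)\le f_k^R+\delta s\,g_k^{\mathsf T}d_k.\tag{2.2}$$

Since $d_k$ is a descent direction by Lemma 3.1 below, $s_k$ exists and $F_k$ is nonincreasing.

This rule includes the monotone Armijo rule and the rule of [10]. It also includes the line search of [11, Fig. 1], with memory $M$, under the condition in [11, Theorem 4.2] that the reference value is at most the local maximum at least once in every $L$ iterations. In that case the reference value never exceeds the largest of the last $W=L+M-1$ function values.

For a KKT point $x^*\in\mathcal D$, define $\mathcal S=\{x\in\mathcal D:r(x)=0,\ f(x)=f^*\}$. We say that the *error bound* holds at $x^*$ if there is a $\kappa$ such that

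$$\operatorname{dist}(x,\mathcal S)\le\kappa\,r(x)\quad\text{for all }x\in\mathcal B\text{ near }x^*.\tag{EB}$$

When $x^*$ is a local minimizer, the points of $\mathcal S$ near $x^*$ are local minimizers as well.

Fix any $\Lambda\ge\lambda_0$. The convergence property that we characterize is the following.

**(R)** There exist $\rho,\beta>0$ and $\gamma\in(0,1)$ such that, for every interior point $x_1\in\mathcal N_\rho$ and every $\lambda_1\in[\lambda_0,\Lambda]$, the iterates converge to some $x_\infty\in\mathcal S$ and

$$\|x_k-x_\infty\|\le\beta\gamma^k\operatorname{dist}(x_1,\mathcal S)\quad\text{for all }k\ge1.$$

If $x^*$ is isolated in $\mathcal S$, this is (1.3). For $\Lambda$ large enough, it covers the choice in [11], where $\lambda_1$ is given by (2.1) with an auxiliary point $x_0$ near $x^*$.

## 3 Comparison between affine-scaling and projected gradient steps

The interiority and descent properties in the first lemma appear in [11, Lemma 3.4]. Inequality (3.2) is similar to the basic inequality for logarithmic-quadratic proximal methods [1].

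**Lemma 3.1** *Let $x$ be an interior point, $g=g(x)$, and $\lambda>0$. Let $d$ be the direction in (1.2), and let $p=\Pi(x-g/\lambda)-x$. Then $x+d$ is an interior point, and*

$$g^{\mathsf T}d\le-\lambda\|d\|^2,\tag{3.1}$$

$$g^{\mathsf T}(x+d-y)\le\lambda\,d^{\mathsf T}(y-x)\quad\text{for all }y\in\mathcal B,\tag{3.2}$$

$$\|d-p\|\le\min\{\|d\|,\|p\|\}.\tag{3.3}$$

*In particular, $\frac12\|p\|\le\|d\|\le2\|p\|$.*

*Proof* Put $z=g+\lambda d$. If $g_i=0$ or $X_i=\infty$, then $z_i=0$ and $l_i<x_i+d_i<u_i$. If $g_i>0$ and $X_i=x_i-l_i<\infty$, then

$$d_i=-\frac{g_iX_i}{\lambda X_i+g_i},\qquad z_i=\frac{g_i^2}{\lambda X_i+g_i},\qquad x_i+d_i-l_i=\frac{\lambda X_i^2}{\lambda X_i+g_i}.\tag{3.4}$$

Thus $l_i<x_i+d_i<x_i$, $z_i>0$, and $z_i(x_i+d_i-l_i)=\lambda d_i^2$. The case $g_i<0$ is symmetric. In all cases,

$$z_id_i\le0\quad\text{and}\quad z_i(x_i+d_i-y_i)\le\lambda d_i^2\quad\text{for }y\in\mathcal B.\tag{3.5}$$

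Summing over $i$ gives (3.1) and (3.2).

Since $x+d$ is feasible, the projection inequality gives $(g+\lambda p)^{\mathsf T}(d-p)\ge0$. Hence

$$\lambda\|d-p\|^2\le\sum_iz_i(d_i-p_i).$$

By (3.5) with $y=x+p$, the $i$th term is at most $\lambda d_i^2$. If this term is positive, then either $p_i<d_i<0$ or $0<d_i<p_i$, so $d_i^2\le p_i^2$. Every term is therefore at most $\lambda\min\{d_i^2,p_i^2\}$, and (3.3) follows. □

For projection onto any closed convex set, $\|\Pi(x-tg)-x\|$ is nondecreasing in $t>0$, while its quotient by $t$ is nonincreasing [8, Lemma 1]. Therefore

$$\min\{1,1/\lambda\}\,r(x)\le\|p\|\le\max\{1,1/\lambda\}\,r(x).\tag{3.6}$$

Let $\mathcal C\subset\mathcal D$ be compact. For some $\epsilon>0$, the feasible points within distance $\epsilon$ of $\mathcal C$ form a compact subset of $\mathcal D$. Let $K>0$ be a Lipschitz constant for $g$ on this subset. Then $2+K$ is a Lipschitz constant for $r$ there, and

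$$|f(y)-f(x)-g(x)^{\mathsf T}(y-x)|\le\tfrac K2\|y-x\|^2\tag{3.7}$$

whenever $x\in\mathcal C$, $y\in\mathcal B$, and $\|y-x\|\le\epsilon$. If $\mathcal C$ is convex, (3.7) also holds for all $x,y\in\mathcal C$.

**Lemma 3.2** *Let $\Lambda\ge\max\{\lambda_0,K\}$. There is a $c\ge1$ such that the following hold whenever $x_k\in\mathcal C$, $\lambda_k\le\Lambda$, and $s_k\in(0,1]$.*

(a) *$r_k/c\le\|d_k\|\le c\,r_k$.*

(b) *If $x_{k+1}\in\mathcal C$, then $r_{k+1}\le c\,r_k$ and $\lambda_{k+1}\le\Lambda$.*

(c) *If $s_k$ is given by the line search, then $f(x_{k+1})\le F_k-r_k^2/c$.*

*Proof* Part (a) follows from Lemma 3.1 and (3.6). For (b), we have $r_{k+1}\le r_k+(2+K)\|d_k\|$, and the quotient in (2.1) is at most $K$.

By (3.1) and (3.7), the test (2.2) is passed as soon as $s\|d_k\|\le\epsilon$ and $s\le2(1-\delta)\lambda_0/K$. Since $\|d_k\|$ is bounded by (a), $s_k$ is at least a positive constant $\underline s$. Hence $f(x_{k+1})\le F_k-\delta\underline s\lambda_0\|d_k\|^2$, which gives (c). □

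The next lemma is a quantitative form of an argument in [10].

**Lemma 3.3** *With the line search, if $k>W$, $x_{k-W},\dots,x_k\in\mathcal C$, and $\lambda_{k-W}\le\Lambda$, then*

$$r_k^2\le c^{2W+1}(F_{k-W}-F_k).$$

*Proof* Choose $j\in(k-W,k]$ with $f(x_j)=F_k$. Lemma 3.2(c) gives

$$r_{j-1}^2\le c(F_{j-1}-F_k)\le c(F_{k-W}-F_k),$$

and Lemma 3.2(b) gives $r_k\le c^Wr_{j-1}$. □

## 4 Global convergence

Theorem 4.1 of [11] gives a vanishing lower limit of the residual, and Theorem 4.2 there gives convergence of the iterates for strongly convex $f$. Both assume smoothness up to the boundary. With bounded memory we obtain more.

**Theorem 4.1** *Suppose that the line search is used and that $\mathcal L=\{x\in\mathcal B:f(x)\le f(x_1)\}$ is compact. Then $\sum_kr_k^2<\infty$, and every limit point is a KKT point. If $f$ is convex, the whole sequence converges to a minimizer.*

*Proof* Since $f(x_k)\le F_k\le f(x_1)$, the iterates lie in $\mathcal L$. Apply Sect. 3 with $\mathcal C=\mathcal L$ and $\Lambda=\max\{\lambda_1,K\}$. Summing the inequality of Lemma 3.3 gives

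$$\sum_{k>W}r_k^2\le c^{2W+1}W\Big(f(x_1)-\min_{\mathcal L}f\Big).$$

The claim about limit points follows from the continuity of $r$.

Let $f$ be convex and let $y$ be a limit point. Then $y$ is a minimizer, so $g_k^{\mathsf T}(x_k-y)\ge0$. By (3.2), $\lambda_kd_k^{\mathsf T}(x_k-y)\le|g_k^{\mathsf T}d_k|$. Consequently,

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2+\frac{2}{\lambda_0}s_k|g_k^{\mathsf T}d_k|+\|d_k\|^2.$$

The terms $\|d_k\|^2$ are summable. So are the terms $s_k|g_k^{\mathsf T}d_k|$, because for large $k$, (3.7) bounds them by $f(x_k)-f(x_{k+1})+\frac K2\|d_k\|^2$. Hence $\|x_k-y\|$ converges, and its limit is zero. □

## 5 Linear convergence with the line search

In this section and the next, $x^*\in\mathcal D$ is a KKT point. We take $\mathcal C=\mathcal N_{\rho_0}\subset\mathcal D$ in Sect. 3, and we enlarge $\Lambda$, if necessary, so that $\Lambda\ge K$. Each $x\in\mathcal N_{\rho_0/2}$ has a nearest point in $\mathcal S$, and that point lies in $\mathcal C$. Therefore

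$$r(x)\le(2+K)\operatorname{dist}(x,\mathcal S)\le(2+K)\|x-x^*\|.\tag{5.1}$$

Our first lemma turns decay of the residual into convergence of the iterates. It applies to any stepsizes in $(0,1]$.

**Lemma 5.1** *Suppose that (EB) holds on $\mathcal N_\rho$, where $\rho\le\rho_0/2$, and that $\lambda_j\le\Lambda$ for some $j$. Suppose also that $\gamma\in(0,1)$ and*

$$r_k\le C\gamma^{k-j}r_j\quad\text{whenever }x_j,\dots,x_k\in\mathcal N_\rho.\tag{5.2}$$

*Put $\beta=cC(2+K)/(1-\gamma)$. If $\|x_j-x^*\|\le\rho/(1+\beta)$, then the iterates converge to some $x_\infty\in\mathcal S$, and*

$$\|x_k-x_\infty\|\le\beta\gamma^{k-j}\operatorname{dist}(x_j,\mathcal S)\quad\text{for }k\ge j.$$

*Proof* If $x_j,\dots,x_k\in\mathcal N_\rho$, then Lemma 3.2, (5.1), and (5.2) give

$$\|x_{i+1}-x_i\|\le\beta(1-\gamma)\gamma^{i-j}\operatorname{dist}(x_j,\mathcal S),\qquad j\le i\le k.$$

Thus $\|x_{k+1}-x^*\|\le(1+\beta)\|x_j-x^*\|\le\rho$. By induction, the iterates never leave $\mathcal N_\rho$, and summing the steps gives the limit and the estimate. Finally, $r(x_\infty)=0$, so (EB) places $x_\infty$ in the closed set $\mathcal S\cap\mathcal C$. □

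When a multiplier is nonzero, $f(x_k)-f^*$ can be of order $r_k$. We now show that after one more step the excess is at most of order $r_k^2$, even if the step is shortened.

**Lemma 5.2** *Suppose that (EB) holds and the line search is used. There are $\rho>0$ and $c_1$ such that*

$$f(x_{k+1})-f^*\le c_1r_k^2\quad\text{whenever }x_k\in\mathcal N_\rho\text{ and }\lambda_k\le\Lambda.$$

*Proof* By (5.1) and Lemma 3.2(a), we can choose $\rho\le\rho_0/2$ so that (EB) holds on $\mathcal N_\rho$ and $x_k+d_k\in\mathcal C$. Let $y\in\mathcal S$ be nearest to $x_k$, and put $e=\|x_k-y\|\le\kappa r_k$. Expanding both $f(x_{k+1})$ and $f(y)$ about $x_k$ and using (3.2), we obtain

$$\begin{aligned}f(x_{k+1})-f^*&\le g_k^{\mathsf T}(x_k+s_kd_k-y)+\tfrac K2(\|d_k\|^2+e^2)\\&\le\Lambda\|d_k\|e+(1-s_k)|g_k^{\mathsf T}d_k|+\tfrac K2(\|d_k\|^2+e^2).\end{aligned}$$

The middle term vanishes if $s_k=1$. Otherwise the unit step was rejected, so

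$$f(x_k)+\delta g_k^{\mathsf T}d_k<f(x_k+d_k)\le f(x_k)+g_k^{\mathsf T}d_k+\tfrac K2\|d_k\|^2.$$

This gives $|g_k^{\mathsf T}d_k|\le K\|d_k\|^2/(2-2\delta)$. In both cases, Lemma 3.2(a) bounds every term by a multiple of $r_k^2$. □

**Proposition 5.3** *Suppose that (EB) holds and the line search is used. There are constants $C$ and $\gamma\in(0,1)$ such that, for every sufficiently small $\rho$, (5.2) holds provided that $\lambda_j\le\Lambda$ and that $F_i\ge f^*$ whenever $x_i\in\mathcal N_\rho$.*

*Proof* Enlarge $c$ so that $c\ge c_1$. Let $x_j,\dots,x_k\in\mathcal N_\rho$ and put $E_i=F_i-f^*$. For $j\le i\le k$, we have $\lambda_i\le\Lambda$, and $E_i$ is nonnegative and nonincreasing. Lemmas 5.2 and 3.2(c) give

$$f(x_{i+1})-f^*\le c\,r_i^2,\qquad f(x_{i+1})-f^*\le E_i-r_i^2/c.$$

Adding $c^2$ times the second inequality to the first yields $f(x_{i+1})-f^*\le\theta E_i$, where $\theta=c^2/(1+c^2)$. Taking the maximum over $W$ consecutive iterates gives

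$$E_{i+W}\le\theta E_i,\qquad j\le i\le k-W.$$

If $k\ge j+W$, the first inequality and Lemma 3.2(b) also give $E_{j+W}\le c^{2W+1}r_j^2$. Thus, for $k\ge j+2W$, Lemma 3.3 implies that

$$r_k^2\le c^{2W+1}E_{k-W}\le c^{4W+2}\,\theta^{\lfloor(k-j)/W\rfloor-2}\,r_j^2.$$

For $k<j+2W$ we have $r_k\le c^{2W}r_j$. Hence (5.2) holds with $\gamma=\theta^{1/(2W)}$. □

**Theorem 5.4** *Let $x^*\in\mathcal D$ be a local minimizer, possibly degenerate and possibly nonisolated. For every $m\ge1$ and $\lambda_0>0$, AS_CBB with the line search has property (R) if and only if (EB) holds at $x^*$.*

*Proof* Assume (EB). For small $\rho$, $x_i\in\mathcal N_\rho$ implies that $F_i\ge f(x_i)\ge f^*$. Proposition 5.3 and Lemma 5.1, with $j=1$, give (R).

Conversely, assume (R). Then $\|x_k-x^*\|\le(1+2\beta)\|x_1-x^*\|$, so the iterates stay in $\mathcal C$ when $x_1$ is near $x^*$. Choose $N$ with $\beta\gamma^N\le\frac12$. Then

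$$\operatorname{dist}(x_1,\mathcal S)\le\|x_1-x_N\|+\tfrac12\operatorname{dist}(x_1,\mathcal S).$$

By Lemma 3.2(a) and (b),

$$\operatorname{dist}(x_1,\mathcal S)\le2\sum_{k<N}\|d_k\|\le2Nc^Nr(x_1).$$

This is (EB) at interior points, and it extends to boundary points by continuity. □

The same estimates apply at a limit point, which need not be a minimizer.

**Theorem 5.5** *Suppose that the line search is used and $\mathcal L$ is compact. If (EB) holds at some limit point $x^*$, then the whole sequence converges R-linearly to $x^*$.*

*Proof* By Theorem 4.1 and its proof, $x^*$ is a KKT point and the $\lambda_k$ are bounded. Take $\Lambda$ to exceed them all. Since $F_i\ge f(x_k)$ for all $k\ge i$, we have $F_i\ge f^*$ for every $i$. Apply Proposition 5.3 and Lemma 5.1 at an index $j$ with $x_j$ sufficiently close to $x^*$. The resulting limit must be $x^*$. □

The following sufficient conditions for (EB) are essentially known [6, 14, 15, 19]. We give short proofs in the form needed here.

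**Proposition 5.6** *The error bound holds at a KKT point $x^*$ in each of these cases.*

(a) *$f$ is quadratic, not necessarily convex.*

(b) *$f(x)=h(Ex)+q^{\mathsf T}x$, where $h$ is convex and is twice continuously differentiable with positive definite Hessian near $Ex^*$.*

(c) *$f$ is twice continuously differentiable near $x^*$, and $v^{\mathsf T}\nabla^2f(x^*)v>0$ for every nonzero feasible direction $v$ at $x^*$ with $g(x^*)^{\mathsf T}v=0$. In this case $\|x-x^*\|\le\kappa r(x)$ near $x^*$.*

*Proof* (a) Consider a quadratic on a polyhedron with a nonempty KKT set. Luo and Tseng [14] prove that the distance from a feasible $x$ to this set is at most a constant times $r(x)$ whenever $r(x)$ is small enough. They also prove that $f$ takes finitely many values on this set. The KKT set therefore coincides with $\mathcal S$ near $x^*$, and (EB) follows.

(b) Write $g^*=g(x^*)$. For some $\alpha>0$ and all feasible $x$ near $x^*$,

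$$f(x)-f^*\ge g^{*\mathsf T}(x-x^*)+\alpha\|E(x-x^*)\|^2,$$

and both terms on the right are nonnegative. The feasible points at which both vanish form a polyhedron of minimizers. By Hoffman's bound [13], the distance to this polyhedron is at most a constant times $\|E(x-x^*)\|+g^{*\mathsf T}(x-x^*)$. Hence $\operatorname{dist}(x,\mathcal S)^2\le C(f(x)-f^*)$ near $x^*$.

Let $x$ be an interior point near $x^*$, let $y\in\mathcal S$ be nearest to $x$, and put $e=\|x-y\|$. Let $d$ be the direction of Lemma 3.1 with $\lambda=1$. Convexity, (3.7), and (3.2) give

$$f(x+d)-f^*\le\|d\|e+\tfrac K2\|d\|^2.$$

Since $e\le\|d\|+\operatorname{dist}(x+d,\mathcal S)$, we obtain $e^2\le2\|d\|^2+2C(\|d\|e+\frac K2\|d\|^2)$. Thus $e$ is at most a constant times $\|d\|$, and $\|d\|\le2r(x)$. Continuity extends the bound to boundary points.

(c) Otherwise there are feasible points $x^\nu\to x^*$ with $t_\nu=\|x^\nu-x^*\|>0$ and $r(x^\nu)=o(t_\nu)$. Put $y^\nu=\Pi(x^\nu-g(x^\nu))$. Along a subsequence, $(y^\nu-x^*)/t_\nu$ tends to a feasible direction $v$ of unit length. The projection inequality $(g(x^\nu)+y^\nu-x^\nu)^{\mathsf T}(y^\nu-x^*)\le0$ becomes

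$$g(x^*)^{\mathsf T}(y^\nu-x^*)+t_\nu^2\,v^{\mathsf T}\nabla^2f(x^*)v+o(t_\nu^2)\le0.$$

The first term is nonnegative. Dividing by $t_\nu$ gives $g(x^*)^{\mathsf T}v=0$, and dividing by $t_\nu^2$ gives $v^{\mathsf T}\nabla^2f(x^*)v\le0$. This is a contradiction. □

Condition (c) is the usual second-order sufficient condition. It implies that $x^*$ is a local minimizer, so Theorem 5.4 gives (1.3) for the line search method, with no nondegeneracy assumption.

**Corollary 5.7** *Suppose that the line search is used. If $f$ is quadratic and $\mathcal L$ is compact, the iterates converge R-linearly to a KKT point. If $f$ is the PET objective (1.4) and $P$ is a nonnegative convex quadratic, possibly zero, they converge R-linearly to a minimizer from every $x_1>0$.*

*Proof* The first claim follows from Theorem 5.5 and Proposition 5.6(a). The PET objective is lower semicontinuous and is at least $\|x\|_1-(\sum_jb_j)\log\|x\|_1$, so $\mathcal L$ is compact. It has the form in Proposition 5.6(b), with $E$ consisting of the rows of $A$ for which $b_j>0$ and the rows of $(\nabla^2P)^{1/2}$. Theorem 5.5 applies again. □

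## 6 Linear convergence with unit steps

We now take $s_k=1$. The proof below combines the finite-window contraction used in [4, 5, 11] with the spectral induction of [7, 18]. The window is obtained by compactness, as Yang and Yuan [21] do for strictly convex quadratics. The error bound serves to keep the limiting gradients out of the null space of the Hessian.

**Lemma 6.1** *Let $x^*$ be a nondegenerate local minimizer at which (EB) holds, and let $f$ be twice continuously differentiable near $x^*$. There are $\rho>0$ and an integer $N$ such that, for the unit step iterates, $x_k\in\mathcal N_\rho$ and $\lambda_k\le\Lambda$ imply that $r_{k+j}\le\frac12r_k$ for some $j\in[1,N]$.*

*Proof* Let $\mathcal A$ index the components of $x^*$ at a bound, and let $\mathcal I$ be its complement. By nondegeneracy, for feasible $x$ near $x^*$,

$$r(x)^2=\|(x-x^*)_{\mathcal A}\|^2+\|g_{\mathcal I}(x)\|^2.\tag{6.1}$$

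Near $x^*$, $|g_i|$ is bounded away from zero for $i\in\mathcal A$, and $X_i$ is bounded away from zero for $i\in\mathcal I$. So for $\lambda\in[\lambda_0,\Lambda]$, (3.4) and (1.2) give

$$(x+d-x^*)_{\mathcal A}=O(r(x)^2),\qquad d_{\mathcal I}=-g_{\mathcal I}(x)/\lambda+O(r(x)^2).\tag{6.2}$$

Let $H$ be the $\mathcal I\times\mathcal I$ block of $\nabla^2f(x^*)$. Its eigenvalues lie in $[0,\Lambda]$.

Suppose that the lemma is false. For each integer $\nu$ there are then a run and an index $k_\nu$ with $x_{k_\nu}\in\mathcal N_{1/\nu}$, $\lambda_{k_\nu}\le\Lambda$, and

$$r_{k_\nu+j}>\tfrac12t_\nu\quad(1\le j\le\nu),\qquad\text{where }t_\nu=r_{k_\nu}>0.$$

Write $x_j^\nu=x_{k_\nu+j}$ and $\lambda_j^\nu=\lambda_{k_\nu+j}$ for this run. For each fixed $j$, Lemma 3.2 and (5.1) show that $x_j^\nu\to x^*$, that $r(x_j^\nu)=O(t_\nu)$, and that $\lambda_j^\nu\le\Lambda$ for large $\nu$. Pass to a diagonal subsequence on which $k_\nu$ is constant modulo $m$ and, for every $j$,

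$$g_{\mathcal I}(x_j^\nu)/t_\nu\to h_j,\qquad\lambda_j^\nu\to\bar\lambda_j\in[\lambda_0,\Lambda].$$

For $j\ge1$, (6.2) gives $(x_j^\nu-x^*)_{\mathcal A}=O(t_\nu^2)$. Hence (6.1) implies that $\|h_j\|\ge\frac12$. Also, $(x_{j+1}^\nu-x_j^\nu)/t_\nu$ tends to the nonzero vector with $\mathcal A$-part zero and $\mathcal I$-part $-h_j/\bar\lambda_j$. Continuity of the Hessian now gives

$$h_{j+1}=(I-H/\bar\lambda_j)h_j\qquad(j\ge1).\tag{6.3}$$

Together with (2.1), it also shows that for each $j>m$ there is an $i\in[j-m,j-1]$ with

$$\bar\lambda_j\ge h_i^{\mathsf T}Hh_i/h_i^{\mathsf T}h_i.\tag{6.4}$$

Let $y^\nu\in\mathcal S$ be nearest to $x_1^\nu$. By (EB), $\|x_1^\nu-y^\nu\|=O(t_\nu)$. By (6.1), $y^\nu_{\mathcal A}=x^*_{\mathcal A}$ and $g_{\mathcal I}(y^\nu)=0$. Thus

$$g_{\mathcal I}(x_1^\nu)=H(x_1^\nu-y^\nu)_{\mathcal I}+o(t_\nu).$$

It follows that $h_1$ lies in the range of $H$, and by (6.3) so does every $h_j$ with $j\ge1$.

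Take the distinct positive eigenvalues of $H$ in increasing order. Let $\mu$ be one of them, and suppose that the components of $h_j$ belonging to all smaller eigenvalues tend to zero. Since $\|h_j\|\ge\frac12$, (6.4) gives $\liminf\bar\lambda_j\ge\mu$. For large $j$, therefore,

$$|1-\mu/\bar\lambda_j|\le\max\{\tfrac12,\,1-\mu/\Lambda\}<1.$$

By (6.3), the component belonging to $\mu$ also tends to zero. Induction over the eigenvalues gives $h_j\to0$, which contradicts $\|h_j\|\ge\frac12$. □

**Theorem 6.2** *Let $x^*$ be a nondegenerate local minimizer, possibly nonisolated, and let $f$ be twice continuously differentiable near $x^*$. For every $m\ge1$ and $\lambda_0>0$, AS_CBB with unit steps has property (R) if and only if (EB) holds at $x^*$.*

*Proof* Assume (EB), and take $\rho$ small enough for Lemmas 5.1 and 6.1. Repeated use of Lemma 6.1, with Lemma 3.2(b) at the intermediate indices, gives

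$$r_k\le2c^N2^{-(k-1)/N}r_1\quad\text{whenever }x_1,\dots,x_k\in\mathcal N_\rho.$$

Lemma 5.1 then yields (R). The proof of the converse in Theorem 5.4 did not use the line search, so it applies here. □

At a nondegenerate minimizer, the second-order hypothesis of [11] is exactly condition (c) of Proposition 5.6. Theorem 6.2 therefore contains [11, Theorem 7.1], and it removes the requirement $\lambda_0\le\alpha/4$.

## 7 Divergence of unit steps at a degenerate minimizer

Dai and Fletcher [3] showed that the projected BB method can cycle on a box-constrained quadratic. For AS_CBB, we show that divergence can begin arbitrarily close to the solution. A long step creates a large component along the eigenvector of high curvature. The affine scaling then converts part of it into a component along the eigenvector of low curvature, which the following short steps barely reduce.

**Theorem 7.1** *Let $m\ge1$, $\lambda_0>0$, and $\mathcal B=[0,\infty)\times\mathbb R$. There is a symmetric matrix $H$, with eigenvalues at least $4\lambda_0$, for which $f(x)=\frac12x^{\mathsf T}Hx$ has the following property. For some $C>0$ and $\Gamma>1$, and for all $(x_0,x_1)$ in a nonempty open cone of pairs of distinct interior points, the unit step iterates with $\lambda_1$ given by (2.1) satisfy*

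$$\|x_k\|\ge C\,\Gamma^k\|x_1\|\quad\text{for all }k\ge1.$$

*Proof* Multiplying $f$ and every $\lambda_k$ by the same positive constant leaves the iterates unchanged. It therefore suffices to construct $H$ with eigenvalues $\mu<1$ and $1$, and to assume that $\lambda_0\le\mu/4$. Every $\lambda_k$ is then a Rayleigh quotient and lies in $[\mu,1]$.

*Coordinates.* For small $\sigma>0$, set

$$\mu=\sigma^{7/4}\ \ (m=1),\qquad\mu=\sigma^{3/2}\ \ (m=2),\qquad\mu=\sigma^{3/4}\ \ (m\ge3).$$

The vectors $v=(1,\sqrt\sigma)$ and $w=(1,-1/\sqrt\sigma)$ are orthogonal. Define $H$ by $Hv=\mu v$ and $Hw=w$, and write $x=av+bw$. The first components of $x$ and $g(x)$ are $a+b>0$ and $\mu a+b$.

The step (1.2) equals $-g/\lambda$ plus a correction in the first component. Since $(1,0)=(v+\sigma w)/(1+\sigma)$, it takes the form

$$a'=\Big(1-\frac\mu\lambda\Big)a+e,\qquad b'=\Big(1-\frac1\lambda\Big)b+\sigma e,\tag{7.1}$$

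where

$$q=\frac{(\mu a+b)^+}{\lambda},\qquad e=\frac{q^2}{(1+\sigma)(a+b+q)}\in[0,q].$$

In particular, $a\ge0$ is preserved. With $\Delta a=a'-a$ and $\Delta b=b'-b$, the Rayleigh quotient of the step is

$$\frac{\mu+\omega}{1+\omega},\qquad\omega=\frac{(\Delta b)^2}{\sigma(\Delta a)^2}\in[0,\infty].\tag{7.2}$$

Define $J=(\sigma^{3/2}/2000,\ \sigma^{3/2}/1000)$ if $m=1$, and $J=[\mu,2\mu)$ if $m\ge2$. Let

$$\mathcal Z=\{(a,b,\lambda):a>0,\ |b|<\sigma\mu^{3/2}a,\ \lambda\in J\}.$$

We claim that, for small $\sigma$, if a cycle starts in $\mathcal Z$, then another cycle starts in $\mathcal Z$ exactly $T$ steps later, with $a$ multiplied by at least $4/3$. Here $T=5$ for $m=1$, $T=6$ for $m=2$, and $T=2m$ for $m\ge3$.

By homogeneity we may take $a_1=1$. All asymptotic notation refers to $\sigma\to0$ with $m$ fixed, and it is uniform over the initial state in $\mathcal Z$. We write $\sim$ when the ratio tends to 1, and $\asymp$ when it stays between positive constants. If $\lambda\ge\frac12$ and $b=O(\sigma a)$, then $e=O(\mu^2a+b^2/a)$, and so

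$$\begin{gathered}a'\sim a,\qquad\Delta a=-\mu a/\lambda+O(\mu^2a+b^2/a),\\ b'=O\big((1-\lambda)|b|+\sigma b^2/a+\sigma\mu^2a\big).\end{gathered}\tag{7.3}$$

*The first step.* Put $\tau=\mu/\lambda_1$. Then $\tau\asymp\sigma^{1/4}$ if $m=1$, and $\tau\in(\frac12,1]$ otherwise. We have $q\sim\tau$, $e\sim\tau^2/(1+\tau)$, and $|b_1|/\lambda_1\le\sigma\tau\mu^{1/2}=o(\sigma\tau^2)$. Hence

$$a_2\sim\frac1{1+\tau},\qquad b_2\sim\frac{\sigma\tau^2}{1+\tau}.\tag{7.4}$$

*The case $m=1$.* We follow five steps, using (7.1) and (7.2).

1. Here $\Delta a\sim-\tau$ and $\Delta b\sim\sigma\tau^2$. Thus $\omega\sim\sigma\tau^2\asymp\sigma^{3/2}$, which dominates $\mu$, and $\lambda_2\sim\sigma\tau^2$.

2. Now $q\sim1$ and $e\sim\frac12$, so $a_3\sim\frac32$ and $b_3\sim-1$. Since $\Delta a\sim\frac12$ and $\Delta b\sim-1$, we get $1-\lambda_3\sim\sigma/4$.

3. Since $\mu a_3+b_3<0$, we have $e=0$, $a_4\sim\frac32$, and $b_4\sim\sigma/4$. From $\Delta a=O(\mu)$ and $\Delta b\sim1$, we get $1-\lambda_4=O(\sigma\mu^2)$.

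4. Now $q\sim\sigma/4$ and $e\sim\sigma^2/24$. So $a_5\sim\frac32$ and $b_5=O(\sigma^2\mu^2)+\sigma e\sim\sigma^3/24$. From $\Delta a=O(\mu)$ and $\Delta b\sim-\sigma/4$, we get $1-\lambda_5=O(\mu^2/\sigma)$.

5. By (7.3), $a_6\sim\frac32$, $b_6=O(\sigma\mu^2)$, and $\Delta a\sim-\frac32\mu$. Also $\Delta b\sim-\sigma^3/24$. Hence $\lambda_6\sim\omega\sim\sigma^5/(1296\mu^2)=\sigma^{3/2}/1296$.

Thus $(a_6,b_6,\lambda_6)\in\mathcal Z$ and $a_6\ge4/3$, as claimed.

*The first $m+1$ steps when $m\ge2$.* We show that

$$|b_j|\asymp\sigma\mu^{2-j},\qquad a_j=O(1+|b_j|),\qquad2\le j\le m+1.$$

For $j=2$ this is (7.4). If it holds for some $j\le m$, then $e\le q=O(1+|b_j|/\mu)$, so $\sigma e=o(|b_j|/\mu)$. Hence $b_{j+1}\sim-b_j/\lambda_1$ and $a_{j+1}\le a_j+e=O(1+|b_{j+1}|)$, which is the assertion for $j+1$.

Put $\zeta=|b_{m+1}|\asymp\sigma\mu^{1-m}$. By the choice of $\mu$, $\zeta\to\infty$. In step $m$ we have $|\Delta b|\sim\zeta$ and $\Delta a=O(\zeta)$, so $1-\lambda_{m+1}=O(\sigma)$.

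In step $m+1$ we have $e\le q=O(\zeta)$, which gives $a_{m+2}=O(\zeta)$ and $b_{m+2}=O(\sigma\zeta)$. If $b_{m+1}<0$, feasibility gives $a_{m+1}>\zeta$. If $b_{m+1}>0$, then $q\ge\zeta$, so $e\asymp\zeta$. In either case,

$$a_{m+2}\asymp\zeta,\qquad b_{m+2}=O(\sigma\zeta).$$

*The case $m\ge3$.* Apply (7.3) to the remaining steps of the second cycle, where $1-\lambda=O(\sigma)$. It gives $a_j\asymp\zeta$ throughout, $b_{m+3}=O(\sigma^2\zeta)$, and $b_j=O(\sigma\mu^2\zeta)$ for $m+4\le j\le2m+1$. Since $2m\ge m+3$, step $2m$ has $\Delta a\sim-\mu a_{2m}$ and $\Delta b=O(\sigma^2\zeta)$. Hence $\omega=O(\sigma^3/\mu^2)=o(\mu)$. So $\lambda_{2m+1}\in J$, and the claim follows.

*The case $m=2$.* Since $b_2>0$, step 2 decreases the first component of $x$. Thus $0<a_3+b_3=O(1)$, with $b_3=-\zeta$. It follows that $a_3\sim\zeta$ and, by (7.2), that $1-\lambda_3\sim\sigma$. Step 3 has $e=0$, so $a_4\sim\zeta$ and $b_4\sim\sigma\zeta$.

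By (7.3), step 4 has $b_5=O(\sigma^2\zeta)$, $\Delta a=O(\mu\zeta)$, and $\Delta b\sim-\sigma\zeta$. Therefore $1-\lambda_5=O(\mu^2/\sigma)=O(\sigma^2)$. As $\sigma\mu^2=\sigma^4$, two more applications of (7.3) give $a_7\sim\zeta$ and $b_6,b_7=O(\sigma\mu^2\zeta)$. In step 6 we have $\Delta a\sim-\mu\zeta$, so $\omega=O(\sigma\mu^2)=o(\mu)$ and $\lambda_7\in J$. This completes the proof of the claim.

*Conclusion.* Fix a sufficiently small $\sigma$. The pairs of distinct interior points $(x_0,x_1)$ with $(a_1,b_1,\lambda_1)\in\mathcal Z$ form an open cone. It is nonempty because the Rayleigh quotient of $x_1-x_0$ can take any value in $[\mu,1]$. For such pairs,

$$\|x_{1+iT}\|\ge a_{1+iT}\ge(4/3)^ia_1\ge\tfrac12(4/3)^i\|x_1\|.$$

Since $\|x_{k+1}\|\le(1+1/\mu)\|x_k\|$ for every $k$, the theorem follows with $\Gamma=(4/3)^{1/T}$. □

*Remark* The estimate (1.3) also fails on the nonnegative orthant, the setting of [11, Theorem 7.1]. Minimize $f(x-x^*)$ over $x\ge0$, where $x^*=(0,1)$, and start from $x^*+tx_0$ and $x^*+tx_1$. The new bound contributes only $O(t)$ to the second denominator in (1.2). By induction on $k$, the $k$th error divided by $t$ tends, as $t\to0$, to the iterate $x_k$ above. Hence no constant $\beta$ can serve in (1.3), although every hypothesis of [11, Theorem 7.1] other than nondegeneracy holds. With the line search, Corollary 5.7 gives R-linear convergence on both problems from every interior point.

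## 8 Linear equality constraints

Now let the feasible set be $\Omega=\{x\in\mathcal B:Ax=b\}$, where $A$ is any matrix and $\Omega$ meets the interior of $\mathcal B$. Following [9, 12], the direction is (1.2) with $g_k$ replaced, also in the definition of $X_k$, by $t_k=g_k-A^{\mathsf T}\pi_k$. The multiplier $\pi_k$ is chosen so that $Ad_k=0$.

Such a multiplier exists. Indeed, $d_{ki}=\varphi_i(-t_{ki})$, where $\varphi_i$ is continuous and strictly increasing with $\varphi_i(0)=0$. Its primitive $\Phi_i$ is strictly convex and coercive. Hence $\sum_i\Phi_i(z_i-g_{ki})$ has a unique minimizer $z$ in the range of $A^{\mathsf T}$, and the optimality condition is $Ad_k=0$.

In the definitions of $\Pi$, $r$, $\mathcal S$, $\mathcal N_\rho$, and $\mathcal L$, replace $\mathcal B$ by $\Omega$. An interior point now means a point of $\Omega$ in the interior of $\mathcal B$.

**Theorem 8.1** *With these changes, Theorems 4.1, 5.4, and 5.5 and Proposition 5.6 remain valid. In particular, if $f$ is quadratic, $\mathcal L$ is compact, and the line search is used, then the iterates converge R-linearly to a KKT point.*

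*Proof* The componentwise relations (3.5) hold with $z=t+\lambda d$. The vectors $t$ and $g$ have the same inner product with any difference of two points of $\Omega$. The proof of Lemma 3.1 therefore applies unchanged, with $y\in\Omega$. Beyond that lemma, Sects. 3–5 use only that the feasible set is a polyhedron in which the interior points are dense. □

No constraint nondegeneracy or uniqueness of multipliers is required. For quadratics with a compact level set, this gives a linear rate where [12] obtains a sublinear one.

## 9 Conclusions

For AS_CBB with a line search of bounded memory, the error bound is exactly the condition for the uniform R-linear estimate (R) at a local minimizer, degenerate or not (Theorem 5.4). This yields R-linear convergence for quadratic programs with compact level sets and for PET with a nonnegative convex quadratic penalty (Corollary 5.7). For unit steps and twice continuously differentiable objectives, the same characterization holds at nondegenerate minimizers (Theorem 6.2). At degenerate minimizers it fails for every cycle length (Theorem 7.1). We have not determined the best factor $\gamma$. The divergent examples are very ill conditioned, and the smallest condition number at which divergence occurs remains open.
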